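\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathsf E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\ud}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Free boundaries in non-convex stopper-controller games]{Free boundary regularity in non-convex stopper vs.\ singular-controller games\\ with one control direction}
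\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study zero-sum stopper vs.\ singular-controller games in $\R^d$ in which only one coordinate can be controlled. The data are smooth and bounded, the diffusion matrix is constant and non-degenerate, and the slope of the stopping payoff in the control direction is strictly smaller than the price of control. No convexity or monotonicity is assumed. We prove that, on almost every line parallel to the control direction, each non-degenerate interval of the action region ends on two $C^\infty$ hypersurfaces. Across the first one the value is of class $C^{1,2}$, and across the second one its second derivative is discontinuous. Any optimal control reflects the state at the first hypersurface and moves it by a jump from the second to the first. When the control does not affect the other coordinates, we give a condition on the data that ensures non-degeneracy, and we show that a smooth action boundary cannot have an ordinary tangency with the control direction at a non-degenerate point.
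\end{abstract}
\maketitle

\section{Introduction}

In a zero-sum stopper vs.\ singular-controller game two players act on a diffusion in $\R^d$ up to a finite horizon. The controller may displace the diffusion at a price proportional to the displacement. The stopper chooses the moment at which the controller must pay a terminal cost, a running cost and the price of all interventions. To solve the game one needs its value $v$ and the shape of the regions in which the players act.

Bovo, De Angelis and Issoglio \cite{BDI} constructed the value when all coordinates can be controlled. Bovo, De Angelis and Palczewski \cite{BDP} treated the case of $d_0<d$ controlled coordinates and found an optimal rule for the stopper. The controller's side of the game was left open. It is encoded in the \emph{action region}, where the slope of $v$ in a control direction equals the price of control.

The regularity theory for the boundary of that region rests on convexity, starting with Soner and Shreve \cite{SS89,SS91}. With one control direction and a convex value, the action region meets each line parallel to that direction in half-lines, and the derivative of $v$ solves an obstacle problem. This picture cannot hold in the setting of \cite{BDP}. The value there has strictly sub-linear growth, so it is convex on a line only if it is constant on it. The action region meets each line in a bounded set, and the derivative of $v$ does not solve an obstacle problem.

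In this paper we obtain a regularity theory without convexity, in every dimension, for $d_0=1$. This is the case that motivates \cite{BDP}. We take smooth bounded data, a constant non-degenerate diffusion matrix, and a stopping payoff whose slope is strictly below the price of control. The controlled coordinate may enter the drift of all the others. Our main result (Theorem \ref{thm:main}) says that, on almost every line parallel to the control direction, each non-degenerate interval of the action region extends to a tube bounded by two $C^\infty$ hypersurfaces. Non-degeneracy is the analogue of the usual requirement that the source term of an obstacle problem be non-zero. One hypersurface is \emph{reflecting} and the other is \emph{repelling}: an optimal control, if there is one, jumps from the second to the first (Corollary \ref{cor:control}). When the other coordinates are exogenous, non-degeneracy follows from a condition on the data (Corollary \ref{cor:data}). In that case we also show that ordinary tangencies with the control direction, at points where the source term is non-zero, are incompatible with a smooth boundary (Proposition \ref{prop:fold}). The results are new already for single-agent control, which is the case of a zero stopping payoff.

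The difficulty is that small pieces of repelling boundary might accumulate on the reflecting one. We exclude this in three steps. First, $L^1$ estimates show that the ends of the intervals are functions of bounded variation of the remaining variables. Second, the positive part of the second derivative of $v$ in the control direction is a continuous subsolution. Potential theory then determines its sign near the reflecting end on almost every single line. Third, an iteration propagates such a sign from a set of lines of density one to a full neighbourhood. Only then does the problem reduce to a classical obstacle problem.

For the games, the closest results are those of Bovo and De Angelis \cite{BD} and Bovo and Milazzo \cite{BM}, who analyse the free boundaries in one dimension under convexity and monotonicity. For convex control problems in several dimensions see, besides \cite{SS89,SS91}, Dianetti and Ferrari \cite{DF} and the recent work of Chen and Qian \cite{CQ}. Reflecting and repelling boundaries were found by De Angelis, Ferrari and Moriarty \cite{DFM1,DFM2} in explicitly solvable non-convex problems with no noise in the controlled coordinate. We know of no earlier general regularity theorem for them with noise in all directions and $d\ge2$. Our basic equation \eqref{eq:main} has the form of the dam problem \cite{Alt} and of the Elrod--Adams model of cavitation \cite{DM}, with a source that changes sign. We borrow penalisation from Evans \cite{Ev}, $L^1$ estimates from the theory of conservation laws, and the methods of Bernstein and De Giorgi. For the classical obstacle problem we rely on \cite{CPS,KN,LM13,LM15}.

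Section \ref{sec:set} describes the game, states the results and lists some known tools. Section \ref{sec:est} contains the a priori estimates. The results are proved in Section \ref{sec:reg}. An appendix recalls the facts we need on the obstacle problem.

\section{Setting and main results}\label{sec:set}

Let $W$ be a $d'$-dimensional Brownian motion on a filtered probability space that satisfies the usual conditions. Fix $T>0$, $r\ge0$ and $2\le d\le d'$. We write points of $\R^d$ as $(x,y)\in\R\times\R^{d-1}$. A control is a pair $(n,\nu)$, where $n$ is progressively measurable with values $\pm1$, and $\nu$ is adapted, non-decreasing and right-continuous, with $\nu_{0-}=0$ and $\E[\nu_T^2]<\infty$. The state $X=(X^1,Y)$ solves
\[
\ud X_s=b(X_s)\,\ud s+\kappa\,\ud W_s+e_1n_s\,\ud\nu_s,\qquad X_{0-}=(x,y).
\]
For a stopping time $\tau\le T-t$ the expected payoff is
\[
\cJ(n,\nu,\tau)=\E\Big[e^{-r\tau}g(t+\tau,X_\tau)+\int_0^\tau e^{-rs}h(t+s,X_s)\,\ud s+\int_{[0,\tau]}e^{-rs}f(t+s,Y_s)\,\ud\nu_s\Big].
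\]
The following conditions hold throughout the paper.

\begin{assumption}\label{ass}
The matrix $\kappa$ is constant and $a=\frac12\kappa\kappa^\top$ is positive definite. The functions $b,f,g,h$ are smooth and bounded together with all their derivatives. Moreover $g,h\ge0$, $\inf f>0$ and $|\partial_xg|<f$.
\end{assumption}

We set $v(t,x,y)=\inf_{(n,\nu)}\sup_\tau\cJ(n,\nu,\tau)$ and
\[
\tau_\eps=\inf\{s\ge0:(v-g)(t+s,X_s)\le\eps\},\qquad\theta_*=\lim_{\eps\downarrow0}\tau_\eps .
\]
By Lemma \ref{lem:value}, $\tau_\eps$ secures $v-\eps$ against every control. Thus $v$ is the value of the game when, as in \cite{BDP}, the stopper's rule may depend on the controlled path. The same lemma shows that the spatial gradient $\nabla v$ is continuous and $|\partial_xv|\le f$.

We label the lines parallel to the control direction by $\lambda=(t,y)\in\Lambda=(0,T)\times\R^{d-1}$, and we write space-time points as $z=(x,\lambda)$. Let
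\[
H=\partial_t+\mathrm{tr}(aD^2),\qquad L=H+b\cdot\nabla-r,\qquad k=\partial_xh+Lf+\partial_xb\cdot\nabla v .
\]
The action region is
\[
\cM=\{z\in\R\times\Lambda:\partial_xv(z)=f(\lambda)\}.
\]
It corresponds to interventions towards the left. The region $\{\partial_xv=-f\}$ is covered by changing $x$ into $-x$. Since $v$ is bounded, each connected component of $\{x:(x,\lambda)\in\cM\}$ is compact. A component $[\alpha,\beta]$ with $\alpha<\beta$ is called an \emph{action interval} on the line $\lambda$. We call it \emph{non-degenerate} if the $C^1$ function
\[
[\alpha,\beta]\ni x\mapsto\int_\alpha^xk(s,\lambda)\,\ud s
\]
never vanishes together with its derivative. In particular, this requires $k(\alpha,\lambda)\ne0$.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass} there is a Lebesgue-null set $\mathcal N\subset\Lambda$ such that the following holds for every action interval $[\alpha,\beta]$ on every line $\lambda_0\notin\mathcal N$.
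\begin{itemize}
\item[(i)] If $k(\alpha,\lambda_0)\ne0$, then $k(\alpha,\lambda_0)>0$. In a neighbourhood of $(\alpha,\lambda_0)$ we have $\cM=\{x\ge A(\lambda)\}$ for a $C^\infty$ function $A$, and $v\in C^{1,2}$.
\item[(ii)] If the interval is non-degenerate, there are also a $C^\infty$ function $B$ with $B(\lambda_0)=\beta$, a neighbourhood $D$ of $\lambda_0$ and $\delta>0$ such that
\[
\cM=\{A(\lambda)\le x\le B(\lambda)\}\quad\text{in}\quad\cO=\{\lambda\in D,\ A(\lambda)-\delta<x<B(\lambda)+\delta\}.
\]
In each of the three parts of $\cO$, the function $v$ is $C^\infty$ up to the graphs. We have $Lv+h>0$ between the graphs, and
\[
\partial_{xx}v(B(\lambda)+,\lambda)<0=\partial_{xx}v(B(\lambda)-,\lambda).
\]
\end{itemize}
Moreover, the action intervals cover $\cM\cap\{k\ne0\}$ up to a null set. On almost every line, only finitely many of their lower ends lie in any compact subset of $\{k>0\}$.
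\end{theorem}

\begin{corollary}\label{cor:control}
Let $\cO$ be as in Theorem \ref{thm:main}(ii). Suppose that $(n,\nu)$ is optimal for some initial point, i.e., $\sup_\tau\cJ(n,\nu,\tau)=v$. Then, almost surely on $[0,\theta_*)$:
\begin{itemize}
\item[(i)] $(t+s,X_s)$ never lies in $\cO\cap\{A<x\le B\}$;
\item[(ii)] in $\cO$, the continuous part of $\nu$ increases only on $\{x=A\}$, with $n=-1$;
\item[(iii)] every jump from a point of $\cO$ goes from $\{A<x\le B\}$ to $\{x=A\}$.
\end{itemize}
\end{corollary}

We say that $Y$ is \emph{exogenous} if $b^2,\dots,b^d$ do not depend on $x$. Then $k$ coincides on $\cM$ with the explicit function
\[
k_0=\partial_xh+Lf+f\,\partial_xb^1 .
\]

\begin{corollary}\label{cor:data}
Let $Y$ be exogenous and let $k_0(\cdot,\lambda)$ have only simple zeros for a.e.\ $\lambda$. Then the conclusion of Theorem \ref{thm:main}(i) holds for all action intervals on almost every line. If in addition $\{k_0(\cdot,\lambda)>0\}$ is connected for a.e.\ $\lambda$, the same is true of Theorem \ref{thm:main}(ii).
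\end{corollary}

If $r>\partial_xb^1$, the zeros are simple on almost every line for almost every constant price $f$, by the theorems of Sard and Fubini. Both conditions hold, for instance, when $b=0$, $f=1$ and $h=c(t,y)(\frac\pi2+\arctan x)$ with $c>r>0$.

The last result concerns lines that are tangent to the boundary.

\begin{proposition}\label{prop:fold}
Let $Y$ be exogenous, $z_0=(x_0,\lambda_0)\in\partial\cM$ and $k(z_0)\neq0$. Suppose that $\cM=\{\Psi\le0\}$ near $z_0$, with $\Psi\in C^\infty$ and $\nabla\Psi(z_0)\ne0$. Then $\Psi(\cdot,\lambda_0)$ does not vanish to a finite even order at $x_0$.
\end{proposition}

\begin{remark}
We make no claim about degenerate intervals beyond part (i) of the theorem, about components that reduce to a point, or about the existence of optimal controls. The cases $d_0\ge2$ and variable $\kappa$ are not covered.
\end{remark}

\subsection{Challenges in the non-convex setup}
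Set
\[
w=f-\partial_xv,\qquad q=Lv+h .
\]
Differentiating $q$, we will find that near $\cM$
\begin{equation}\label{eq:main}
Lw+\partial_xq=k,\qquad w\ge0,\quad q\ge0,\quad wq=0 .
\end{equation}
Formally, $q$ starts from zero at the lower end of an action interval, grows at rate $k$, and drops back to zero at the upper end. Without upper ends, \eqref{eq:main} is the obstacle problem $Lw=k\one_{\{w>0\}}$. Each upper end adds a positive measure to the right-hand side. Its mass depends on the position of the lower end, which may be far away. The problem is therefore not local, and upper ends on neighbouring lines must be excluded before the classical theory applies.

\subsection{Notation and known results}
Let $|\lambda|=\max\{|t|^{1/2},|y|\}$. We denote by $D_\rho(\lambda)$ the corresponding ball, of volume $c\rho^{d+1}$, and we set $S_\rho(z)=(x-\rho,x+\rho)\times D_\rho(\lambda)$. Densities are computed with these sets, and $\avg$ denotes a mean value. We write $z_\rho=(\rho x,\rho^2t,\rho y)$. The spaces $C^{j+\gamma}$ are parabolic H\"older spaces, and $\Gamma\ge0$ is the heat kernel of $H$. A solution of $HU=0$ is called caloric. It is analytic in space, so it cannot vanish on a half-space unless it is zero. Constants $c,C$ may change from line to line.

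We use standard parabolic estimates \cite{Li} and the following facts.

\smallskip
\emph{Subsolutions.} Let $U\ge0$ be continuous and satisfy $LU\ge F$ in the strong sense in $\{U>0\}$, with $F$ bounded. Passing to the limit in $(U-\eps)^+$ gives $LU\ge F\one_{\{U>0\}}$ in the sense of distributions, and $\nabla U\in L^2_\loc$. For every $s>0$ we have the local maximum principle
\begin{equation}\label{eq:lmp}
\sup_{S_\rho}U\le C_s\Big(\avg_{S_{2\rho}}U^s\Big)^{1/s}+C_s\rho^2\Big(\avg_{S_{2\rho}}\,(F^-)^{d+2}\one_{\{U>0\}}\Big)^{1/(d+2)} .
\end{equation}
Iterating it, and comparing with a paraboloid, one obtains:
\begin{itemize}
\item[(S1)] at a density point of $\{U=0\}$ we have $\sup_{S_\rho}U=o(\rho^2)$;
\item[(S2)] if $\inf F>0$, at a point of $\partial\{U>0\}$ we have $\sup_{S_\rho}U\ge c\rho^2$ for small $\rho$;
\item[(S3)] hence, if $\inf F>0$, every density point of $\{U=0\}$ is an interior point.
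\end{itemize}

\smallskip
\emph{Kato's inequality.} Let $Z,\nabla Z,F,J\in L^2_\loc$ satisfy $LZ=F+\partial_xJ$ and $|J\partial_xZ|\le C|Z\partial_xZ|$. Then
\begin{equation}\label{eq:kato}
LZ^+\ge F\one_{\{Z>0\}}+\partial_x\big(J\one_{\{Z>0\}}\big).
\end{equation}
This follows from the chain rule for convex approximations $\Phi$ of the positive part. The error $\Phi''(Z)J\partial_xZ$ vanishes in the limit by dominated convergence.

\smallskip
\emph{Functions of bounded variation.} If $A\in BV_\loc(\Lambda)$, then for a.e.\ $\lambda_0$ there is $\eta\in\R^{d-1}$ with
\begin{equation}\label{eq:diff}
\avg_{D_\rho(\lambda_0)}|A-A(\lambda_0)-\eta\cdot(y-y_0)|=o(\rho).
\end{equation}
The proof in \cite[Sec.\ 6.1]{EG} applies, because it only uses differentiation of measures and Poincar\'e's inequality on convex sets.

\smallskip
\emph{The obstacle problem.} We use the following known result (see the Appendix).

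\begin{proposition}\label{prop:obs}
Let $U\ge0$ solve $HU=F\one_{\{U>0\}}$ near $0$, with $F>0$ H\"older continuous. Suppose that $\rho^{-2}U(z_\rho)$ converges locally uniformly, as $\rho\to0$, to a positive multiple of $((x-\eta\cdot y)^+)^2$ or of $((\eta\cdot y-x)^+)^2$. Then, near $0$, $\partial\{U>0\}$ is a graph $x=A(\lambda)$. For some $\gamma\in(0,1)$ we have $A\in C^{1+\gamma}$, and $U\in C^{2+\gamma}$ up to the graph. If $F\in C^{j+\gamma}$ up to the graph, then $A\in C^{j+1+\gamma}$, and $U\in C^{j+2+\gamma}$ up to the graph.
\end{proposition}

\section{Properties of the approximating problems and a priori estimates}\label{sec:est}

We approximate the game by bounding the speed of the control by $N\in\N$. This leads to
\begin{equation}\label{eq:pen}
\max\{Lv_N+h-q_N,\ g-v_N\}=0,\qquad q_N=N(|\partial_xv_N|-f)^+,\qquad v_N(T,\cdot)=g(T,\cdot).
\end{equation}
It is an obstacle problem with a Lipschitz non-linearity. It has a solution in $W^{1,2,p}_\loc$, for all $p<\infty$, which is bounded together with its gradient (see \cite{BF,BL}). By comparison, $0\le g\le v_N\le\|g\|_\infty+T\|h\|_\infty$. We define $w_N$ and $k_N$ as $w$ and $k$, with $v_N$ in place of $v$.

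\begin{lemma}\label{lem:value}
The functions $q_N$ are uniformly bounded, and $(v_N,\nabla v_N)\to(v,\nabla v)$ locally uniformly. We have $v\in W^{1,2,p}_\loc$ for all $p<\infty$, $v\ge g$ and $|\partial_xv|\le f$. In $\{v>g\}$ we have $q\ge0$, and $q=0$ where $|\partial_xv|<f$.

Moreover, let $\varphi\ge0$ be continuous, compactly supported in $\{v>g\}$ and such that $\varphi\le q$ there. For every control,
\begin{equation}\label{eq:ver}
v+\E\Big[\int_0^{\tau_\eps}e^{-rs}\varphi(t+s,X_s)\,\ud s+\int_{[0,\tau_\eps]}e^{-rs}\ell_s\,\ud\nu_s\Big]\le\cJ(n,\nu,\tau_\eps)+\eps,
\end{equation}
where $\ell_s\ge0$ is the mean of $f+n_s\partial_xv$ over the segment from $X_{s-}$ to $X_s$.
\end{lemma}

\begin{proof}
Let $G=\partial_xv_N-f-Kv_N/N$ with $K=(1+\|k_N\|_\infty)/\inf f$. Where $v_N=g$ we have $\partial_xv_N=\partial_xg<f$. Hence, in the open set $\{G>0\}$, we have $v_N>g$ and $Lv_N+h=N(\partial_xv_N-f)$. Therefore
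\[
(L-N\partial_x)G=-k_N+K(f+h/N)>0\quad\text{in }\{G>0\}.
\]
Since $G$ is bounded and negative at time $T$, the maximum principle gives $G\le0$. The same argument applies to $-\partial_xv_N$, so $\|q_N\|_\infty\le C(1+\|\nabla v_N\|_\infty)$.

On the other hand $Lv_N=Lg$ a.e.\ on $\{v_N=g\}$, so $\|Lv_N\|_\infty\le C+\|q_N\|_\infty$. Interpolation yields $\|\nabla v_N\|_\infty\le\delta\|q_N\|_\infty+C_\delta$ for every $\delta>0$. Thus $q_N$ is uniformly bounded, and $v_N$ is bounded in $W^{1,2,p}$ on unit cylinders, uniformly in their position. Along a subsequence, $v_N$ converges to a function $u$ with the analytic properties in the statement. Both $u$ and $\nabla u$ are bounded and uniformly continuous.

The feedback control with direction $-\mathrm{sign}(\partial_xv_N)$ and speed $N\one_{\{|\partial_xv_N|>f\}}$ gives an SDE with a strong solution \cite{Ve}. The It\^o--Krylov formula and \eqref{eq:pen} show that its payoff is at most $v_N$ for every $\tau$. Hence $v\le u$.

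Conversely, fix a control and define $\tau_\eps$ with $u$ in place of $v$. Mollifications $u^\delta$ of $u$ satisfy $Lu^\delta+h\ge\varphi-o(1)$ uniformly on $\{u-g\ge\eps\}$, and $(u^\delta,\nabla u^\delta)\to(u,\nabla u)$ uniformly. We apply It\^o's formula to $u^\delta$ up to $\tau_\eps$, write each jump as an integral of $\partial_xu^\delta$, and let $\delta\to0$. Since $u\le g+\eps$ at time $\tau_\eps$, this gives \eqref{eq:ver} for $u$. Taking $\varphi=0$ we get $u\le v$.
\end{proof}

We call \emph{box} a set $R=(x_0,x_1)\times D$, where $D$ is a ball with closure in $\Lambda$, such that
\[
\partial_xv>|\partial_xg|\ \text{ on }\overline R,\qquad w>0\ \text{ on the left face }\{x_0\}\times\overline D .
\]
Every component of $\cM$ on a line lies in a box, and the closure of a box lies in a larger box. In a box $v>g$, so \eqref{eq:main} holds and $v$ is smooth in $\{w>0\}$.

Fix a box and let $\chi_N=N\one_{\{w_N<0\}}$. For large $N$, $\chi_N$ vanishes in a fixed neighbourhood of the left face, and
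\[
Lv_N+h=q_N=-\chi_Nw_N,\qquad Lw_N=k_N+\partial_x(\chi_Nw_N).
\]
In particular $\nabla v_N\in W^{1,2,p}_\loc(R)$. For any first derivative $\partial$ in space or time we have $\chi_N\partial w_N=-\partial q_N$ and
\begin{equation}\label{eq:lin}
L\,\partial w_N=\partial k_N-\partial b\cdot\nabla w_N+\partial_x(\chi_N\partial w_N),
\end{equation}
so that $\nabla\partial w_N\in L^2_\loc(R)$. Note that $|\partial k_N|\le C(1+|\nabla\partial v_N|)$, and in particular $|\partial_xk_N|\le C(1+|\nabla w_N|)$.

\begin{lemma}\label{lem:bv}
The sequences $q_N$ and $\nabla v_N$ are bounded in $W^{1,1}_\loc(R)$. Consequently $q,\nabla v\in BV_\loc(R)$, and $q_N\to q$ and $\nabla w_N\to\nabla w$ in $L^p_\loc(R)$ for all $p<\infty$.
\end{lemma}

\begin{proof}
Let $(R_s)_{0\le s\le1}$ be increasing boxes, compactly contained in $R$, with $R_0$ containing a given compact set. We choose them with $\mathrm{dist}(R_s,\partial R_{s'})\ge c(s'-s)$ and with left faces in the region where $\chi_N=0$. Let $\delta=s'-s$. There is $0\le\zeta\in C_c^\infty(R_{s'})$, with $\|\zeta\|_{C^2}\le C\delta^{-2}$, such that $\partial_x\zeta\le-\one_{R_s}$ wherever $\chi_N\ne0$. We apply \eqref{eq:kato} to $\pm\partial w_N$, add the two inequalities and test with $\zeta$. This gives
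\begin{equation}\label{eq:bv1}
\int_{R_s}|\partial q_N|\le C\delta^{-2}\Big(1+\int_{R_{s'}}|\nabla\partial v_N|\Big).
\end{equation}
For spatial derivatives the right-hand side is bounded by Lemma \ref{lem:value}.

For the time derivative, $V=\partial_tv_N$ is bounded in $L^2$ and solves $LV=\partial_tq_N-\partial_th$. Let $s''=s'+\delta$, let $\zeta'$ be a cut-off between $R_{s'}$ and $R_{s''}$, and let $\eps\le1$. Then
\[
(H-\eps^{-2})(\zeta'V)=\zeta'\partial_tq_N+F_0+\dv F_1,\qquad\|F_0\|_2+\|F_1\|_2\le C(\eps^{-2}+\delta^{-2}).
\]
The operator $\nabla(H-\eps^{-2})^{-1}$ has norm at most $C\eps$ on $L^1$. This operator and its composition with $\dv$ are uniformly bounded on $L^2$. Hence
\begin{equation}\label{eq:bv2}
\int_{R_{s'}}|\nabla V|\le C\eps\int_{R_{s''}}|\partial_tq_N|+C(\eps^{-2}+\delta^{-2}).
\end{equation}
With $\eps=c\delta^2$, the finite quantity $I(s)=\int_{R_s}|\partial_tq_N|$ satisfies $I(s)\le\frac12I(s'')+C(s''-s)^{-6}$. The iteration lemma \cite[Lem.\ 6.1]{Gi} bounds $I(s)$ for $s<1$, and \eqref{eq:bv2} then bounds $\nabla V$. Finally, the bounded sequence $q_N$ is compact in $L^1_\loc$, and so $v_N\to v$ in $W^{1,2,p}_\loc(R)$.
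\end{proof}

The next estimate is one-sided. The opposite inequality fails at the upper ends.

\begin{lemma}\label{lem:one}
On compact subsets of a box, $\nabla w$ is bounded and $\partial_x\sqrt w\ge-C$.
\end{lemma}

\begin{proof}
Since $Hv$ is bounded, $D^2v$ has bounded mean oscillation. Thus, on each cylinder $S_{4\rho}$, $w$ differs by at most $C\rho$ from an affine function of the space variables. Centre the cylinder at a point $z$ at distance $\rho$ from $\cM$. Since $w\ge0$ and $w$ has a zero in $\overline S_\rho$, the slope of the affine function is bounded. So $w\le C\rho$ in $S_\rho$, and interior estimates give $|\nabla w(z)|\le C$. On $\cM$ we have $\nabla w=0$ a.e.

For the second claim fix $\eps\in(0,1)$ and take $N$ so large that $w_N>-\eps/2$. Let
\[
\psi=\sqrt{w_N+\eps},\qquad P_N=-\partial_xw_N,\qquad\cP=H+b\cdot\nabla-\chi_N\partial_x .
\]
In the open set $\{P_N>0\}$ we have $\partial_x\chi_N\ge0$. There \eqref{eq:lin} gives $\cP P_N\ge-C(1+|\nabla\psi|)$ in the weak sense. Also $\cP w_N=k_N+rw_N$ is bounded, so $-\cP\psi\ge(c|\nabla\psi|^2-C)/\psi$.

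Take a cut-off $0\le\zeta\le1$, equal to one on the given compact set, with $\partial_x\zeta\le0$ wherever $\chi_N\ne0$. Then $\cP\zeta\ge-C$ and $|\nabla\zeta|^2\le C\zeta$. Let $G=\zeta P_N-K\psi$. Using $\zeta\nabla P_N=\nabla G+K\nabla\psi-P_N\nabla\zeta$, we obtain in $\{G>0\}$
\[
\cP G-\frac2\zeta\,a\nabla\zeta\cdot\nabla G\ \ge\ \frac K\psi\big(c|\nabla\psi|^2-C\big)-C(1+|\nabla\psi|)-C\frac K\zeta|\nabla\psi| .
\]
In that set $K\psi<\zeta P_N\le2\zeta\psi|\nabla\psi|$, so $K\le K/\zeta\le2|\nabla\psi|$. Since $\psi\le C$, the right-hand side is non-negative for some $K$ independent of $N$ and $\eps$. The set $\{G>0\}$ is relatively compact in $R$, and $\zeta$ is bounded away from zero on it. The weak maximum principle gives $G\le0$. Hence $\partial_x\psi\ge-K/2$ where $\zeta=1$, and we let $N\to\infty$ and $\eps\to0$.
\end{proof}

We record two consequences. First, let $P=(\partial_xw)^-$ on $\{w>0\}$ and $P=0$ on $\cM$. By Lemma \ref{lem:one}, $P\le C\sqrt w$, so $P$ is continuous. In $\{P>0\}$ we have $LP=-\partial_xk+\partial_xb\cdot\nabla w$, which is bounded. Hence $LP\ge-C$ in the sense of distributions and $\nabla P\in L^2_\loc$. Therefore
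\begin{equation}\label{eq:sigma}
\sigma\coloneqq HP\quad\text{is a signed Radon measure in every box.}
\end{equation}

Second, $Lw\ge k\one_{\{w>0\}}$, so \eqref{eq:main} gives $\partial_xq\le k\one_\cM$. Recall that $q=0$ outside $\cM$. Hence, on almost every line and for every component $[\alpha,\beta]$ of $\cM$ on it,
\begin{equation}\label{eq:line}
0\le q(x,\lambda)\le\int_\alpha^xk(s,\lambda)\,\ud s\qquad\text{for a.e.\ }x\in[\alpha,\beta].
\end{equation}
On such a line, a.e.\ point of $\cM$ with $q>0$ lies in an action interval. In the interior of $\cM$ we have $\partial_xq=k$.

\subsection{From a dense set of lines to a neighbourhood}
The next lemma replaces (S3) for functions that are subsolutions only up to a flux in the control direction. It will be used at both ends of an interval.

\begin{lemma}\label{lem:van}
Let $0\le Z\in L^1((x',x'')\times D)$ and let $\mu\ge0$ be a Radon measure such that
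\begin{equation}\label{eq:van}
LZ\ge\one_{\{Z>0\}}+\partial_x\mu .
\end{equation}
Suppose that $Z$ vanishes near both faces and that $\mu$ vanishes near the left one. If $\{\lambda:Z(\cdot,\lambda)=0\text{ a.e.}\}$ has density one at $\lambda_0\in D$, then $Z=0$ a.e.\ in $(x',x'')\times D_\rho(\lambda_0)$ for some $\rho>0$.
\end{lemma}

\begin{proof}
Near the right face $\partial_x\mu\le0$, so we may multiply $\mu$ by a non-increasing cut-off in $x$. Extending by zero, we may then assume that \eqref{eq:van} holds in $\R\times D$, with $Z$ and $\mu$ supported in a bounded range of $x$. Let $T_\rho=\R\times D_\rho(\lambda_0)$ and $I(\rho)=\int_{T_\rho}Z$.

Integrating \eqref{eq:van} in $x$ shows that $\Theta(\lambda)=\int Z\,\ud x$ satisfies
\[
H\Theta+\dv_y(\mathbf c\,\Theta)+C\Theta\ge0
\]
with $\mathbf c$ bounded. Mollifications of $\Theta$ satisfy an inequality of the same form. The local maximum principle thus gives $\sup_{D_{\rho/2}}\Theta\le C\avg_{D_\rho}\Theta$. By the density assumption $I(\rho/2)\le o(1)I(\rho)$, and so
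\begin{equation}\label{eq:super}
I(\rho)=O(\rho^j)\qquad\text{for every }j .
\end{equation}

Next we test \eqref{eq:van} with $\zeta(\lambda)(x''+1-x)$, where $\zeta$ is a cut-off between $D_{\rho+\delta/2}$ and $D_{\rho+\delta}$. We find
\begin{equation}\label{eq:mass}
\mu(T_{\rho+\delta/2})+|\{Z>0\}\cap T_\rho|\le C\delta^{-2}I(\rho+\delta).
\end{equation}
Let $\zeta'$ be a cut-off between $D_\rho$ and $D_{\rho+\delta/2}$. Then $H(\zeta'Z)\ge F_0+\dv F_1$, where $F_0$ and $F_1$ are measures of mass at most $C\delta^{-2}I(\rho+\delta)$. Hence $\zeta'Z\le\Gamma*|F_0|+|\nabla\Gamma|*|F_1|$. Both kernels are in $L^s_\loc$ for some $s>1$, so
\[
\|Z\|_{L^s(T_\rho)}\le C\delta^{-2}I(\rho+\delta).
\]
H\"older's inequality and \eqref{eq:mass} give, with $\vartheta=1-1/s$,
\[
I(\rho)\le C\big(\delta^{-2}I(\rho+\delta)\big)^{1+\vartheta}.
\]
De Giorgi's iteration \cite[Lem.\ 7.1]{Gi}, along the radii $\rho(1+2^{-j})/2$, yields $I(\rho/2)=0$ whenever $I(\rho)\le c\rho^{2(1+\vartheta)/\vartheta}$. This holds for small $\rho$ by \eqref{eq:super}.
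\end{proof}

\section{Regularity of the action boundary}\label{sec:reg}

In this section we discard countably many null sets of lines, and $\mathcal N$ is their union. We first discard the lines on which \eqref{eq:line} fails. For each compact rational interval $I$, we also discard the points of $\{\lambda:I\times\{\lambda\}\subset\cM\}$ that are not density points of that set. On the remaining lines,
\begin{equation}\label{eq:dens}
\text{every interior point of an action interval is a density point of }\cM .
\end{equation}

\subsection{The reflecting boundary}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
By \eqref{eq:line} we have $k(\alpha,\lambda_0)\ge0$, so $k(\alpha,\lambda_0)>0$. By \eqref{eq:dens} and (S3), the points of the line slightly to the right of $\alpha$ are interior to $\cM$. Hence $(\alpha,\lambda_0)$ lies in a box $R=(x_0,x_1)\times D$ with rational parameters such that $k>0$ on $\overline R$, $w=0$ near the right face, and $\alpha=A(\lambda_0)$, where
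\[
A(\lambda)=\sup\{x<x_1:w(x,\lambda)>0\}.
\]
It suffices to fix one such box and prove the claim at $(A(\lambda_0),\lambda_0)$ for a.e.\ $\lambda_0\in D$.

\smallskip
\emph{Step 1: $A$ has bounded variation.} Let $\phi(\lambda)=v(x_1,\lambda)-x_1f(\lambda)$, so that $v=\phi+xf$ for $x\ge A(\lambda)$. For a.e.\ $\lambda$, the segment $(A(\lambda),x_1)\times\{\lambda\}$ is interior to $\cM$, by \eqref{eq:dens} and (S3). Together with \eqref{eq:line} this gives
\begin{equation}\label{eq:q}
q(x,\lambda)=\int_{A(\lambda)}^xk(s,\lambda)\,\ud s,\qquad A(\lambda)<x<x_1 .
\end{equation}
On that segment $k$ is a smooth function of $(s,\lambda,\nabla\phi(\lambda))$, and it is bounded away from zero. For fixed $x$ close to $x_1$ we can therefore solve \eqref{eq:q} for $A(\lambda)$, as a Lipschitz function of $(q(x,\lambda),\lambda,\nabla\phi(\lambda))$. By Lemma \ref{lem:bv} and slicing, $A\in BV(D)$.

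\smallskip
\emph{Step 2: choice of the line.} Write $\sigma=\sigma_1+\sigma_2$, where $\sigma_1$ is the restriction of \eqref{eq:sigma} to the graph of $A$. Let $\bar\sigma_1$ be the projection of $\sigma_1$ on $D$. For a.e.\ $\lambda_0$ we have \eqref{eq:diff} and, for some $m\in\R$,
\begin{gather}
|\bar\sigma_1-m\,\ud\lambda|(D_\rho)=o(|D_\rho|),\label{eq:s1}\\
\lim_{\delta\to0}\limsup_{\rho\to0}\frac{|\sigma_2|\big((A(\lambda_0)-\delta,A(\lambda_0)+\delta)\times D_\rho\big)}{|D_\rho|}=0,\label{eq:s2}
\end{gather}
where the balls are centred at $\lambda_0$. To see \eqref{eq:s2}, write $|\sigma_2|$ as $\int\sigma_\lambda\,\ud\lambda$ plus a measure carried by a null set of lines. For a.e.\ $\lambda_0$ and all rational intervals $I$ we have $|\sigma_2|(I\times D_\rho)/|D_\rho|\to\sigma_{\lambda_0}(I)$, and $\sigma_{\lambda_0}$ has no atom at $A(\lambda_0)$. Fix such a $\lambda_0$ and translate $(A(\lambda_0),\lambda_0)$ to the origin.

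\smallskip
\emph{Step 3: blow-up of $P$.} Set $w_\rho(z)=\rho^{-2}w(z_\rho)$, $P_\rho(z)=\rho^{-1}P(z_\rho)$ and $A_\rho(t,y)=\rho^{-1}A(\rho^2t,\rho y)$. Then $A_\rho\to\eta\cdot y$ in $L^1_\loc$, and Lemma \ref{lem:one} gives
\begin{equation}\label{eq:gr}
\sqrt{w_\rho}+P_\rho\le C(A_\rho-x)^+ .
\end{equation}
By \eqref{eq:lmp}, with $s=1/2$ and $s=1$, the families $w_\rho$ and $P_\rho$ are locally bounded.

By \eqref{eq:s1} and \eqref{eq:s2}, the measures $HP_\rho$ are locally bounded and converge to $m\,\ud\lambda$ carried by the hyperplane $\{x=\eta\cdot y\}$. Hence $P_\rho$ is compact in $L^1_\loc$. Let $\xi=(-1,\eta)$ and $c_0=m/(a\xi\cdot\xi)$. Any limit of $P_\rho$ differs from $c_0(\eta\cdot y-x)^+$ by a caloric function that vanishes on $\{x>\eta\cdot y\}$. Therefore
\[
P_\rho\to c_0(\eta\cdot y-x)^+\quad\text{in }L^1_\loc .
\]
We claim that $c_0>0$. Otherwise the bound $w_\rho(x,\lambda)\le\int_x^{A_\rho(\lambda)}P_\rho\,\ud s$, valid for $x<A_\rho(\lambda)$, would give $w_\rho\to0$ locally in measure. By \eqref{eq:lmp} the convergence would be locally uniform, which contradicts (S2).

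\smallskip
\emph{Step 4: convergence on the line itself.} Choose $\delta\in(0,1)$ with $|\eta|\delta<1/4$, and let $K=(-3,-\frac12)\times D_\delta$. There are $\eps_\rho\to0$ such that
\begin{equation}\label{eq:tube}
|HP_\rho|\big((-3,-\tfrac12)\times D_s\big)\le\eps_\rho|D_s|\qquad\text{for all }s\le\delta .
\end{equation}
For $\sigma_2$ this follows from \eqref{eq:s2}. The measure $\sigma_1$ contributes only through lines with $|A_\rho-\eta\cdot y|\ge1/4$. By \eqref{eq:diff} these fill a fraction $o(1)$ of $D_s$, uniformly in $s\le\delta$, and \eqref{eq:s1} applies.

In $K$ we write $P_\rho=V_\rho+h_\rho$, where $V_\rho=-\Gamma*(\one_KHP_\rho)$ and $h_\rho$ is caloric. Since $V_\rho\to0$ in $L^1(K)$, we have $h_\rho\to c_0(\eta\cdot y-x)$ locally uniformly in $K$. For bounded $\lambda$, the Gaussian form of $\Gamma$ gives
\[
\int_\R\big(\Gamma+|\partial_x\Gamma|\big)(x,\lambda)\,\ud x\le C|\lambda|^{-d}.
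\]
Moreover, the mean of $|\lambda-\lambda'|^{-d}$ over $\lambda\in D_s$ is at most $C|\lambda'|^{-d}$. Using the embedding $W^{1,1}\subset L^\infty$ in the variable $x$ and then \eqref{eq:tube}, we get
\[
\avg_{\lambda\in D_s}\ \sup_{-2\le x\le-1}|V_\rho(x,\lambda)|\le C\int_K|\lambda'|^{-d}\,\ud|HP_\rho|\le C\eps_\rho\sum_{j\ge0}2^{jd}2^{-j(d+1)} .
\]
The function $V_\rho=P_\rho-h_\rho$ is continuous in $K$, so we can let $s\to0$. It follows that $P_\rho(x,0)\to c_0|x|$ uniformly for $x\in[-2,-1]$. In other words, $P(x,0)\sim c_0|x|$ as $x\uparrow0$. Also $w(x,0)\le Cx^2$ by \eqref{eq:gr}. Undoing the translation, we have shown that, for a.e.\ $\lambda\in D$ and every $c>0$,
\begin{equation}\label{eq:sign}
w(\cdot,\lambda)>0\ \text{ and }\ (\partial_xw+cw)(\cdot,\lambda)<0\quad\text{on some interval }[x',A(\lambda)).
\end{equation}

\smallskip
\emph{Step 5: monotonicity in a neighbourhood.} By Lemma \ref{lem:one} we can fix $c$ so large that $F=ck+\partial_xk-\partial_xb\cdot\nabla w\ge1$ in $R$. Let $Z=\partial_xw+cw$, and define $Z_N$ and $F_N$ in the same way from $v_N$. By \eqref{eq:lin} we have $LZ_N=F_N+\partial_x(\chi_NZ_N)$. Thus \eqref{eq:kato} gives
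\[
LZ_N^+\ge\one_{\{Z_N>0\}}-|F_N-F|+\partial_x(\chi_NZ_N^+).
\]
By Lemma \ref{lem:bv}, $Z_N\to Z$ and $F_N\to F$ in $L^2$, and $\chi_NZ_N^+\le|\partial_xq_N|+cq_N$ is bounded in $L^1$. Along a subsequence the latter converges to a measure $\mu\ge0$ that vanishes in $\{w>0\}$. By Fatou's lemma, $Z^+$ satisfies \eqref{eq:van}.

For rational $x'$, let $E_{x'}$ be the set of lines with $x'<A(\lambda)$ on which \eqref{eq:sign} holds. Almost every $\lambda_0\in D$ belongs to one of these sets and is a density point of it. For such $\lambda_0$, both $Z^+$ and $\mu$ vanish near $(x',\lambda_0)$. Also $Z^+=0$ near the right face of $R$, and $Z^+=0$ a.e.\ on $(x',x_1)\times E_{x'}$. Lemma \ref{lem:van} shows that $e^{cx}w$ is non-increasing in $x$ near $(A(\lambda_0),\lambda_0)$. In that neighbourhood $\{w>0\}=\{x<A(\lambda)\}$. By \eqref{eq:q} we have $\partial_xq=k\one_\cM$ there, and \eqref{eq:main} becomes
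\[
Lw=k\one_{\{w>0\}} .
\]

\smallskip
\emph{Step 6: smoothness.} Now $\nabla w$ is H\"older continuous and vanishes on $\cM$. So $Hw=F'\one_{\{w>0\}}$, where $F'=k-b\cdot\nabla w+rw$ is H\"older continuous and positive near the point. In the coordinates of Step 3, $w_\rho$ is locally bounded and $Hw_\rho\to k(0)\one_{\{x<\eta\cdot y\}}$ in $L^p_\loc$. Every limit of $w_\rho$ vanishes on $\{x>\eta\cdot y\}$. Hence
\[
w_\rho\to\frac{k(0)}{2\,a\xi\cdot\xi}\big((\eta\cdot y-x)^+\big)^2
\]
locally uniformly, and Proposition \ref{prop:obs} applies.

Suppose that $A\in C^{j+\gamma}$ and that $w\in C^{j+1+\gamma}$ up to the graph, as we know for $j=1$. We have $q=L(\phi+xf)+h$ for $x>A(\lambda)$. By \eqref{eq:q} this expression vanishes at $x=A(\lambda)$. That is a linear parabolic equation for $\phi$ with $C^{j+\gamma}$ coefficients, so $\phi\in C^{j+2+\gamma}$. For $x<A(\lambda)$,
\[
\nabla_yv=\nabla\phi+x\nabla_yf+\int_x^{A(\lambda)}\nabla_yw(s,\lambda)\,\ud s .
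\]
Thus $k$ and $F'$ are $C^{j+\gamma}$ up to the graph, and Proposition \ref{prop:obs} increases $j$ by one. By induction $A$ and $\phi$ are smooth, and $v$ is smooth up to the graph from both sides. Finally $q$ is H\"older continuous, by \eqref{eq:q}, so $v\in C^{1,2}$.
\end{proof}

\subsection{The repelling boundary}

We discard two more families of null sets. The first is indexed by $j\in\N$ and by the rational cylinders $(x',x'')\times D$ whose closure lies in a box. By Lemma \ref{lem:bv} the function
\begin{equation}\label{eq:Bj}
\lambda\mapsto\int_{x'}^{x''}\min\{(jq(x,\lambda)-1)^+,1\}\,\ud x
\end{equation}
is in $BV(D)$, and we discard the lines where its precise representative fails \eqref{eq:diff}. Second, for $c\in\N$ and rational $x'<x''$, we discard the points of
\begin{equation}\label{eq:E}
\Big\{\lambda:\ w(x,\lambda)\ge c\int_{x'}^xw(s,\lambda)\,\ud s\ \text{ for all }x\in[x',x'']\Big\}
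\end{equation}
that are not density points of that set.

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
We work in a box that contains the interval. Fix $x_1$ slightly larger than $\alpha$. By part (i), $v=\phi+xf$ near $(x_1,\lambda_0)$ with $\phi$ smooth. For $x\ge x_1$ and $\lambda$ near $\lambda_0$ set
\[
U=\phi+xf-v=\int_{x_1}^xw\,\ud s\ge0,\qquad Q=L(\phi+xf)+h,\qquad B(\lambda)=\sup\{x:U(x,\lambda)=0\}.
\]
Then $Q$ is smooth, $LU=Q-q$, and $B$ is upper semi-continuous with $B(\lambda_0)=\beta$. Since $\nabla U=0$ on $\{U=0\}$, we have $\partial_xQ=k$ there. So $Q(x,\lambda_0)=\int_\alpha^xk\,\ud s$ for $x\in[x_1,\beta]$. By \eqref{eq:line} and non-degeneracy, $Q(\cdot,\lambda_0)>0$ on $[x_1,\beta)$. At $z_0=(\beta,\lambda_0)$ we have either $Q>0$, or $Q=0$ and $k<0$. Using \eqref{eq:line} once more,
\begin{equation}\label{eq:qB}
q=Q\ \text{ a.e.\ on }\{x<B\},\qquad0\le q\le C(x-B)\ \text{ a.e.\ on }\{x>B\}.
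\end{equation}

\smallskip
\emph{Step 1: $B$ is continuous at $\lambda_0$.} Suppose that $x^*=\liminf_{\lambda\to\lambda_0}B(\lambda)<\beta$. Near $(x^*,\lambda_0)$, \eqref{eq:qB} shows that $q$ is as small as we wish on $\{U>0\}$. Hence $LU\ge c>0$ there. Apply the density property that gave \eqref{eq:dens} to a rational interval $I\subset(\alpha,\beta)$ containing $x_1$ and $x^*$ in its interior. It shows that $(x^*,\lambda_0)$ is a density point of $\{U=0\}$. By (S3), $U$ vanishes near that point, which contradicts the definition of $x^*$.

\smallskip
\emph{Step 2: $Q(z_0)>0$.} Suppose instead that $Q(z_0)=0$ and $k(z_0)<0$. Near $z_0$ we then have $\{Q<0\}=\{x>\hat B(\lambda)\}$, with $\hat B$ smooth. By Step 1 and \eqref{eq:line}, $q=0$ a.e.\ on $\{x>B\}$ near $z_0$. Since $q\ge0$, \eqref{eq:qB} gives $B\le\hat B$ a.e. Thus $Lw=k<0$ in $\{x>\hat B\}$, and Hopf's lemma yields $w\ge c(x-\hat B)$. So $U\ge c\rho^2$ at the point $x=\beta+\rho$, $t=t_0+\rho^2$, $y=y_0$. On the other hand $U(z_0)=0$ and $|LU|\le|Q|\le C\rho$ in $S_{2\rho}(z_0)$. Harnack's inequality gives $U\le C\rho^3$ at the same point, a contradiction.

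\smallskip
\emph{Step 3: blow-up.} By Steps 1 and 2 and \eqref{eq:qB}, there are $j$ and a rational cylinder around $z_0$ in which $q>2/j$ on $\{x<B\}$ and $q<1/j$ on $\{x>B\}$. We may choose the cylinder so that $x'<B<x''$ on its base. Then $B-x'$ coincides a.e.\ with \eqref{eq:Bj}. Since $B$ is continuous at $\lambda_0$, it satisfies \eqref{eq:diff} there.

Translate $z_0$ to the origin and let $U_\rho(z)=\rho^{-2}U(z_\rho)$. The indicator of $\{U_\rho>0\}$ converges in $L^1_\loc$ to that of $\{x>\eta\cdot y\}$. In particular, in any fixed time interval, $U_\rho$ has zeros at a bounded distance from the origin. Since $LU$ is bounded, Harnack's inequality shows that $U_\rho$ is locally bounded. By \eqref{eq:qB}, $HU_\rho\to Q(0)\one_{\{x>\eta\cdot y\}}$ in $L^p_\loc$. As before, with $\xi=(-1,\eta)$,
\begin{equation}\label{eq:blow}
U_\rho\to\frac{Q(0)}{2\,a\xi\cdot\xi}\big((x-\eta\cdot y)^+\big)^2
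\end{equation}
locally uniformly, together with the spatial gradient. Undo the translation. On the line $\lambda_0$ we see that $w=\partial_xU$ grows linearly to the right of $\beta$, while $U$ grows quadratically.

\smallskip
\emph{Step 4: there are no other contact points.} Fix $c\in\N$ so large that $c(Q-q)-k\ge1$ on $\{U>0\}$ near $z_0$. Let $Z=cU-w$. By \eqref{eq:main},
\[
LZ=c(Q-q)-k+\partial_xq .
\]
We have $q\,\partial_xZ=0$ a.e., because $w=\partial_xw=0$ a.e.\ on $\cM$. Also $\{Z>0\}\subset\{U>0\}$. So \eqref{eq:kato} shows that $Z^+$ satisfies \eqref{eq:van} near $z_0$, with $\mu=q\one_{\{Z>0\}}$.

Choose rational $x'<\beta<x''$ close to $\beta$, with $Z(\cdot,\lambda_0)<0$ on $(\beta,x'']$. This is possible by Step 3. By Step 1, $U=0$ near $(x',\lambda_0)$. Hence $Z^+$ and $\mu$ vanish near both faces of a thin cylinder $(x',x'')\times D$. The line $\lambda_0$ belongs to the set \eqref{eq:E}, so it is a density point of it. Lemma \ref{lem:van} gives $w\ge cU$ near $z_0$. Thus $\{w>0\}=\{U>0\}=\{x>B\}$ there, and
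\[
LU=Q\one_{\{U>0\}} .
\]

By \eqref{eq:blow}, Proposition \ref{prop:obs} applies with $F=Q-b\cdot\nabla U+rU$. Induction shows that $B$ is smooth and that $U$ is smooth up to its graph. Between the graphs $q=Q>0$, after shrinking $D$. On the graph of $B$ both $U$ and $\nabla U$ vanish. With $\xi=(-1,\nabla_yB)$, the equation therefore gives
\[
\partial_{xx}v(B+,\lambda)=-\partial_{xx}U(B+,\lambda)=-\frac{Q}{a\xi\cdot\xi}<0 .\qedhere
\]
\end{proof}

\subsection{The remaining statements}

\begin{proof}[End of the proof of Theorem \ref{thm:main}]
At a.e.\ point $z_0$ of $\cM\cap\{q=0\}$ we have $\sup_{S_\rho}w=o(\rho^2)$, by (S1). At a.e.\ such point also $\avg_{S_\rho}q=o(\rho)$. Indeed, $q\in BV_\loc$ satisfies the analogue of \eqref{eq:diff}, and its approximate gradient vanishes a.e.\ on $\{q=0\}$. Testing \eqref{eq:main} with a bump function of scale $\rho$ gives $k(z_0)=0$. So $q>0$ a.e.\ on $\cM\cap\{k\ne0\}$, and the covering property follows from \eqref{eq:line}.

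Near a lower end as in part (i), the expansion of $w$ shows that the restriction of $\sigma$ to the graph of $A$ is $k\,\ud\lambda$. Let $K$ be a compact subset of a box. Summing over the lower ends in $K\cap\{k>0\}$, we get
\[
\int\sum_\alpha k(\alpha,\lambda)\,\ud\lambda\le|\sigma|(K)<\infty .
\]
This proves the last claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:control}]
For an optimal control, the expectation in \eqref{eq:ver} is at most $\eps$. Letting $\eps\to0$, we find that $\ell_s=0$ for $\ud\nu$-a.e.\ $s<\theta_*$. So in $\cO$ the control acts only towards the left, and only along segments contained in $\cM$. We also find that the state spends no time in the open set $\cO\cap\{A<x<B\}$, where $q$ is continuous and positive. By right-continuity it never lies in that set.

While the state is in $\cO$, the process $X^1_s-B(t+s,Y_s)$ is an It\^o process with non-degenerate martingale part, minus a non-decreasing process. If it vanishes at a stopping time, it takes negative values immediately afterwards, and the state enters $\{A<x<B\}$. By the optional section theorem, the state is therefore never on the graph of $B$ before $\theta_*$. This proves (i). Claims (ii) and (iii) follow from (i) and $\ell_s=0$.
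\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:data}]
Suppose that $k_0(\alpha,\lambda_0)=0$ on a line $\lambda_0\notin\mathcal N$ on which the zeros are simple. By \eqref{eq:line}, $\partial_xk_0>0$ at that point. So, locally, $\{k_0<0\}=\{x<\hat A(\lambda)\}$ with $\hat A$ smooth. Take a box with left face $x_0$ close to $\alpha$. By \eqref{eq:line}, $q=0$ in $\{x_0<x<\hat A\}$, and there $(L+\partial_xb^1)w=k_0<0$. Hopf's lemma gives $w(x,\lambda_0)\ge c(\alpha-x)$. This contradicts the bound $w(x,\lambda_0)\le C(\alpha-x)^2$ from Lemma \ref{lem:one}. Hence $k(\alpha,\lambda_0)>0$.

If $\{k_0(\cdot,\lambda_0)>0\}$ is connected, the only possible zero of $k_0$ to the right of $\alpha$ is the end of that set. At that point $\int_\alpha^xk_0\,\ud s>0$, so the interval is non-degenerate.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fold}]
In $\{\Psi>0\}$ the function $w$ solves $(L+\partial_xb^1)w=k_0$ with zero boundary values. So $w=\omega\Psi$, with $\omega$ smooth up to the boundary. By \eqref{eq:main},
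\[
\partial_xq=k\one_\cM-J\,\delta_0(\Psi),\qquad J=\omega\,a\nabla\Psi\cdot\nabla\Psi\ge0,
\]
where $J$ is smooth on $\{\Psi=0\}$. On almost every line, $q$ thus jumps by $-J/|\partial_x\Psi|$ at a transversal crossing. Since $q\ge0$, and $q=0$ outside $\cM$, we obtain
\[
J=0\ \text{ where }\partial_x\Psi<0,\qquad J=q(x-,\lambda)\,\partial_x\Psi\ \text{ where }\partial_x\Psi>0 .
\]
By continuity the first identity holds on all lines.

Suppose that $\Psi(\cdot,\lambda_0)$ vanishes to order $2j$ at $x_0$. Intersect $\{\Psi=0\}$ with the plane through $z_0$ spanned by $e_1$ and $\nabla\Psi(z_0)$. This gives a smooth curve, which we parametrise by $s=x-x_0$. Along it $\partial_x\Psi\sim c\,s^{2j-1}$ with $c\ne0$. One half of the curve consists of lower ends. There $J=0$, so $J$ vanishes to infinite order at $s=0$. Moreover $k(z_0)>0$, by \eqref{eq:line}.

At a point of the other half, the segment of length $|s|/2$ immediately to its left lies in $\{\Psi<0\}$, where $\partial_xq=k\ge c'>0$. Hence $q(x-,\lambda)\ge c'|s|/4$ on almost every nearby line. By continuity $J\ge c''s^{2j}$ on that half of the curve, with $c''>0$. This is a contradiction.
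\end{proof}

\appendix
\section{Regular points of the obstacle problem}

We indicate how Proposition \ref{prop:obs} is obtained from the literature. The case of constant $F$ is due to Caffarelli, Petrosyan and Shahgholian \cite{CPS}. A linear change of variables and time reversal turn $H$ into the heat operator. The hypothesis then says that $0$ is a regular point in the sense of \cite[Thm.\ 1.2]{LM15}. By \cite[Thm.\ 1.7]{LM15}, near $0$ the free boundary consists of regular points and is a $C^1$ graph for the parabolic distance.

Since $F$ is H\"older continuous, \cite[Thm.\ 1.7]{LM13} shows that at each of these points $U$ differs from a half-space solution by $O(\rho^{2+\gamma})$ on one-sided cylinders of radius $\rho$. The constant is locally uniform. Comparing the expansions at two boundary points gives $A\in C^{1+\gamma}$. Interior Schauder estimates for the difference give $U\in C^{2+\gamma}$ up to the graph, with $\partial_{xx}U>0$.

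Higher regularity follows by the hodograph transformation of Kinderlehrer and Nirenberg \cite{KN}. In the variables $(s,\lambda)$, with $s=\partial_xU$, the function $U^*=sx-U$ is of class $C^{2+\gamma}$ on one side of $\{s=0\}$ and vanishes on that hyperplane. It solves a smooth, uniformly parabolic, fully non-linear equation with right-hand side $F(\partial_sU^*,\lambda)$. If $F\in C^{j+\gamma}$, difference quotients and boundary Schauder estimates give $U^*\in C^{j+2+\gamma}$. The claim follows because $A=\partial_sU^*(0,\cdot)$.

\end{document}
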